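\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{url,cite}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbf{E}}
\def\Pr{\mathbf{P}}
\def\Reals{\mathbb{R}}
\def\deq{:=}
\def\eps{\varepsilon}
\def\cC{\mathcal{C}}
\def\cB{\mathcal{B}}
\def\cS{\mathcal{S}}
\def\sS{\mathsf{S}}
\def\sm{\mathsf{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Bernoulli Processes, Codes, and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bernoulli theorem of Bednorz and Lata{\l}a states that the index set of a Bernoulli process splits into a part that is small in $\ell_1$ and a part that is small in the sense of chaining, both measured against the expected supremum. We show that the splitting and the chaining can be computed in time polynomial in the dimension, for any index set over which linear functions can be maximized, however many points it has. The construction is a variable-length code built from random signs, weighted projections, and Bloom filters. Its analysis uses neither the Bernoulli theorem nor the majorizing measure theorem. It also shows that every valid model selection penalty for a Bernoulli process dominates, up to constants, a multiscale description length. The code needs a random table, drawn once and independently of the index set; without randomness, a factor polynomial in the dimension is lost.
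\end{abstract}

\section{Introduction}

Let $T$ be a compact subset of $\Reals^n$, let $\eps$ be uniformly distributed on $\{-1,1\}^n$, and put
\begin{align*}
b(T) \deq \E\Big[\sup_{t\in T}\ip{\eps}{t}\Big].
\end{align*}
In learning theory $b(T)$ is known as the Rademacher complexity, and by symmetrization it governs the uniform convergence of empirical averages. There are two general ways to bound it. The first is $b(T)\le\sup_{t\in T}\|t\|_1$. The second is chaining, which gives $b(T)\lesssim\gamma_2(T,\ell_2)$, where $\lesssim$ hides an absolute constant and
\begin{align}\label{eq:gamma}
\gamma_\alpha(T,\ell_p)\deq\inf_{(S_j)}\,\sup_{t\in T}\,\sum_{j\ge0}2^{j/\alpha}\min_{x\in S_j}\|t-x\|_p .
\end{align}
The infimum is over sequences of nets $S_j\subset\Reals^n$ with $|S_0|=1$ and $|S_j|\le2^{2^j}$. For Gaussian processes chaining alone is sharp, by the majorizing measure theorem \cite{Fernique,Talagrand87}. For Bernoulli processes it is not: the set of the $n$ basis vectors has $b(T)\le1$, while $\gamma_2(T,\ell_2)$ is of order $\sqrt{\log n}$. Talagrand conjectured, and Bednorz and Lata{\l}a \cite{BL} proved, that the two bounds together are always sharp. That is, $T\subseteq T_1+T_2$ for some sets with
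\begin{align}\label{eq:BL}
\sup_{t\in T_1}\|t\|_1+\gamma_2(T_2,\ell_2)\lesssim b(T).
\end{align}
This \textit{Bernoulli theorem} underlies the decomposition theorems for empirical and infinitely divisible processes \cite{Talagrand21}.

The theorem does not say how to find $T_1$, $T_2$, or the nets. The original proof and its recent simplification \cite{BMM} partition $T$ recursively. Liu and Zadik \cite{LiuZadik} use Bayesian estimation in a Cauchy channel followed by a minimax argument over priors on $T$, and the proof in \cite{OpenAI} rests on the subgaussian comparison theorem in convex order \cite{Liu,vanHandel}. On the algorithmic side, Borst, Dadush, Olver, and Sinha \cite{BDOS} compute a near-optimal chaining of a finite metric space in time polynomial in its cardinality. The sets that occur in applications, however, are exponentially large or infinite. Examples are the loss vectors of a hypothesis class, the weighted matchings of a graph, and the set $\{(\ip{x}{A_iy})_{i\le n}:\|x\|=\|y\|=1\}$, for which $b(T)=\E\|\sum_i\eps_iA_i\|$. What one often can do with such a set is to maximize linear functions over it.

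The nets in \eqref{eq:gamma} are then far too large to be listed, and it is not obvious what computing them should mean. An answer is suggested by the work of Maurer \cite{Maurer} and of Chu and Raginsky \cite{ChuRaginsky}, who recast Gaussian chaining in terms of multiscale variable-length codes, with a view to analyzing learning algorithms by the Minimum Description Length principle. A codebook need not be listed, because its encoder and decoder can be run. One can therefore ask whether $b(T)$, the quantity that matters in learning, is always attained by a code that runs in polynomial time.

We show that it is. Given an oracle that maximizes linear functions over $T$, our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:BL}) computes, in time polynomial in $n$, a decomposition satisfying \eqref{eq:BL} and the chain of any given point through nets that witness it. The same nets give $\gamma_1(T_2,\ell_\infty)\lesssim b(T)$. To our knowledge, no algorithm polynomial in $n$ was previously known even for the decomposition. The main step is a code with shared randomness that makes $O(n^2)$ oracle calls (Theorem~\ref{thm:random}). Its guarantee holds point by point for an arbitrary penalty, which yields a converse to the description length approach to generalization (Corollary~\ref{cor:MDL}). Finally, Proposition~\ref{prop:det} shows that randomness cannot be removed altogether.

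Several ingredients come from earlier work. Reconstruction from random signs by projection is due to Plan, Vershynin, and Yudovina \cite{PVY}, and adaptive rounds of sign measurements appear in \cite{BFNPW}. Our potential is modeled on the identity that expresses Gaussian width as the area under the risk curve of least squares \cite{PZ,Zadik}; an $\ell_1$ analog is used in \cite{LiuZadik}. The capped quadratic distortion goes back to Talagrand \cite{Talagrand94}, and setting aside badly approximated coordinates is central to \cite{BL}. The obstacle particular to coding is that the encoder cannot afford the $\log n$ bits needed to name such a coordinate. We get around it by giving each coordinate its own scale, and by naming only a dense random superset of the bad coordinates, at a constant number of bits for each bad one.

\section{Preliminaries}

Throughout, $n\ge2$, $\log$ is the binary logarithm, and $r\deq\lceil\log n\rceil$. We write $\|\cdot\|$ for the Euclidean norm and $B_p$ for the unit ball of $\ell_p^n$. Products and quotients of vectors are taken coordinatewise, and $x_I$ is the restriction of $x$ to the coordinates in $I$. The letter $L$ denotes an absolute constant that may change from line to line, while $L_0$ and $L_1$ are fixed.

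\subsection{Progressive codes}

A \textit{progressive code} $\cC$ on $T$ consists of a decoder and an encoder. The decoder reads nonempty binary strings $\sm_1,\dots,\sm_r$, called messages. Given $\sm_1,\dots,\sm_{k-1}$, the allowed values of $\sm_k$ form a finite prefix-free set. After reading $k$ messages the decoder outputs a point $x^k\in\Reals^n$, and we require
\begin{align}\label{eq:steps}
x^0=0,\qquad \|x^k-x^{k-1}\|_\infty\le2^{-k}.
\end{align}
Let $\ell_k$ be the length of $\sm_k$. The \textit{chaining cost} of a sequence of messages is
\begin{align*}
J\deq\sum_{k=1}^rJ_k,\qquad J_k\deq2^k\|x^k-x^{k-1}\|^2+2^{-k}\ell_k .
\end{align*}
The encoder assigns an allowed sequence to each $t\in T$, and the \textit{cost} of $t$ is
\begin{align*}
\sigma_\cC(t)\deq J(t)+\|t-x^r(t)\|_1 .
\end{align*}
This differs from the functional of \cite{ChuRaginsky} in two ways. The Euclidean resolution reached at stage $k$ may depend on $t$, and the code may leave part of $t$ undescribed and pay for it in $\ell_1$. A \textit{random code} is one whose encoder and decoder depend on a shared random seed.

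Put $\Lambda_k\deq\ell_1+\dots+\ell_k$. Kraft's inequality, applied $k$ times, gives
\begin{align}\label{eq:Kraft}
\sum_{\sm_1,\dots,\sm_k}2^{-\Lambda_k}\le1 .
\end{align}
We will also use the following bounds, the last of which is the Cauchy--Schwarz inequality:
\begin{align}\label{eq:basic}
\Lambda_k\le2^kJ,\qquad \sum_k2^{-k}\Lambda_k\le2\sum_k2^{-k}\ell_k,\qquad \|x^l-x^k\|^2\le2^{-k}J\quad(k\le l).
\end{align}

\subsection{The model of computation}

Let $f:T\to\Reals$ be a continuous function, called the \textit{penalty}; the main case is $f=0$. An \textit{oracle} for $(T,f)$ is a Borel map that sends each $a\in\Reals^n$ to a maximizer of $\ip{a}{t}-f(t)$ over $T$. Our algorithms access $T$ only through an oracle. They work with real numbers, and we charge unit time for an oracle call, an arithmetic operation, a comparison, a rounding, an elementary function, or a draw of a uniform or standard normal variable.

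Let $K$ be the convex hull of $T$. For $w\in K$, let $\bar f(w)$ be the minimum of $\int f\,{\rm d}\mu$ over probability measures $\mu$ on $T$ with mean $w$. This function is bounded, convex, and lower semicontinuous, and $\bar f\le f$ on $T$. The maximum of $\ip{a}{w}-\bar f(w)$ over $K$ equals that of $\ip at-f(t)$ over $T$, and the oracle's answer attains both.

\subsection{Three subroutines}

The first subroutine is a Bloom filter \cite{Bloom} with a single hash function.

\begin{lemma}\label{lem:filter}
Using shared randomness and a self-delimiting message of $8|A|+2$ bits, a sender who knows $A\subseteq\{1,\dots,n\}$ can specify a set $F\supseteq A$ such that $\Pr[i\in F]\le1/4$ for each $i\notin A$.
\end{lemma}
\begin{proof}
The parties share independent uniform variables $h_1,\dots,h_n\in[0,1)$. The sender transmits $H\deq4|A|+1$ in unary, followed by $H$ bits marking the cells $\lfloor Hh_i\rfloor$, $i\in A$. Let $F$ be the set of all $i$ whose cell is marked. For $i\notin A$ this has probability at most $|A|/H$.
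\end{proof}

The second subroutine simulates a Gaussian channel. General channel simulation by rejection sampling \cite{HJMR} achieves a message length of the same order, but takes time exponential in that length.

\begin{lemma}\label{lem:channel}
Let $u\in\Reals^n$, $k\ge1$, and $M\deq\lceil16\|u\|^2\rceil+32k$. Using shared randomness, $O(nM)$ operations, and a self-delimiting message of $3M$ bits, a sender who knows $u$ can specify a vector $v$ such that
\begin{align*}
\E\|v-u-g\|^2\le L2^{-k}
\end{align*}
for some standard Gaussian vector $g$ defined on the same probability space.
\end{lemma}
\begin{proof}
The parties share independent standard Gaussian vectors $g_0,g_1,\dots$ and a standard normal variable $\zeta$. Let $\theta$ be a unit vector with $u=\|u\|\theta$, and put
\begin{align*}
\zeta_j\deq\ip{g_j}{\theta},\qquad G\deq\frac1{\sqrt M}\sum_{j=1}^M{\rm sign}(\zeta_j)g_j,\qquad R\deq\ip G\theta=\frac1{\sqrt M}\sum_{j=1}^M|\zeta_j| .
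\end{align*}
Let $a\deq\|u\|+\zeta$, and let $\bar a$ be the point of $[-R,R]$ nearest to $a$. The function $\phi\mapsto R\cos\phi+\zeta_0\sin\phi$ equals $R$ at $0$ and $-R$ at $\pi$. Hence $M$ steps of bisection give an $M$-bit angle $\phi$ within $\pi2^{-M}$ of a point where it equals $\bar a$. The sender transmits $M$ in unary, the $M$ signs, and $\phi$. The receiver forms $v\deq G\cos\phi+g_0\sin\phi$.

The message is a function of $\zeta$ and the $\zeta_j$. Conditionally on these variables, the component $v^\perp$ of $v$ orthogonal to $\theta$ is standard Gaussian on $\theta^\perp$. Thus $g\deq v^\perp+\zeta\theta$ is standard Gaussian, and
\begin{align*}
\|v-u-g\|=|R\cos\phi+\zeta_0\sin\phi-a|\le\pi2^{-M}\sqrt{R^2+\zeta_0^2}+(|a|-R)_+ .
\end{align*}
The first term has second moment at most $\pi^24^{-M}(M+1)$. For the second, let $\rho\deq\sqrt M/4$. Then $\|u\|\le\rho$ and $\E R=\sqrt{2M/\pi}\ge3\rho$, so
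\begin{align*}
(|a|-R)_+\le(|\zeta|-\rho)_++(\E R-R-\rho)_+ .
\end{align*}
Since $R$ is a $1$-Lipschitz function of $(\zeta_j)$, Gaussian concentration bounds the second moment of each term by $Le^{-\rho^2/2}\le Le^{-k}$.
\end{proof}

The third subroutine is a weighted projection. For $s\in[1,\infty)^n$, let $\|w\|_s^2\deq\sum_is_iw_i^2$ and
\begin{align*}
P_s(y)\deq\mathop{\rm arg\,min}_{w\in K}\Big\{\tfrac12\|w-y\|_s^2+6\bar f(w)\Big\}.
\end{align*}
As a proximal map, $P_s$ is $1$-Lipschitz for the norm $\|\cdot\|_s$. It can be approximated by the conditional gradient method \cite{FW,Jaggi}.

\begin{lemma}\label{lem:FW}
If ${\rm diam}(K)\le\Delta$, a point $w\in K$ with $\|w-P_s(y)\|_s^2\le\eta$ can be found deterministically in $O(1+\Delta^2\|s\|_\infty/\eta)$ steps, each taking one oracle call and $O(n)$ operations.
\end{lemma}
\begin{proof}
Start from any $w_0\in K$. Given $w_j$, use the oracle to find a minimizer $v_j$ of $\ip{s(w_j-y)}{v}+6\bar f(v)$ over $K$, and set $w_{j+1}\deq(1-\alpha_j)w_j+\alpha_jv_j$ with $\alpha_j\deq2/(j+2)$. Let $e_j$ be the excess of the objective at $w_j$ over its minimum. Convexity gives $e_{j+1}\le(1-\alpha_j)e_j+\alpha_j^2\Delta^2\|s\|_\infty/2$, so $e_j\le2\Delta^2\|s\|_\infty/(j+2)$ for $j\ge1$ by induction. By strong convexity, $\|w_j-P_s(y)\|_s^2\le2e_j$.
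\end{proof}

\section{The upper bound and its consequences}

Every code bounds the process at all points simultaneously. The argument is that of Maurer \cite{Maurer} and of \cite[Thm.~1]{ChuRaginsky}, in additive form.

\begin{theorem}\label{thm:upper}
For every progressive code $\cC$ on $T$ there is a random variable $Z=Z(\eps)$ with $\E[e^Z]\le1$ such that
\begin{align*}
\ip\eps t\le2\sigma_\cC(t)+Z,\qquad\forall\,t\in T .
\end{align*}
In particular, $b(T)\le2\sup_t\sigma_\cC(t)$. The same holds for a random code, with $\E[\sigma_\cC(t)]$ in place of $\sigma_\cC(t)$.
\end{theorem}
\begin{proof}
Write $D_k\deq x^k-x^{k-1}$, a function of $\sm_1,\dots,\sm_k$, and let
\begin{align*}
Z_k\deq\sum_{\sm_1,\dots,\sm_k}2^{-\Lambda_k}\exp\big(2^k\ip\eps{D_k}-4^k\|D_k\|^2\big),\qquad Z\deq\sum_{k=1}^r2^{-k}\ln Z_k .
\end{align*}
By \eqref{eq:Kraft} and $\E[e^{\ip a\eps}]\le e^{\|a\|^2/2}$, we have $\E[Z_k]\le1$. Convexity gives $e^Z\le2^{-r}+\sum_k2^{-k}Z_k$, so $\E[e^Z]\le1$. Keeping a single term of $Z_k$ shows that, for every allowed sequence,
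\begin{align*}
\ip\eps{D_k}\le2^k\|D_k\|^2+2^{-k}(\Lambda_k+\ln Z_k).
\end{align*}
Sum over $k$, and use \eqref{eq:basic} and $\ip\eps{t-x^r}\le\|t-x^r\|_1$. For a random code, average over the seed and apply Jensen's inequality.
\end{proof}

A code also provides the objects in the Bernoulli theorem. Let $S_j$ be the set of outputs $x^k$, $0\le k\le r$, on all allowed sequences with $\Lambda_k<2^j$. A binary string can be parsed into messages in at most one way, so $S_0=\{0\}$ and $|S_j|\le2^{2^j}$. Let $\pi_j(t)\in S_j$ be the last output $x^k(t)$ with $\Lambda_k(t)<2^j$.

\begin{corollary}\label{cor:nets}
For every progressive code and every $t\in T$,
\begin{align*}
\sum_{j\ge0}\Big(2^{j/2}\|x^r(t)-\pi_j(t)\|+2^j\|x^r(t)-\pi_j(t)\|_\infty\Big)\lesssim J(t).
\end{align*}
\end{corollary}
\begin{proof}
The vector $x^r-\pi_j$ is the sum of those $D_k$ for which $\Lambda_k\ge2^j$. Exchanging the sums and using \eqref{eq:steps}, we bound the left side by a constant multiple of
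\begin{align*}
\sum_k\big(\sqrt{\Lambda_k}\,\|D_k\|+2^{-k}\Lambda_k\big)\le\sum_k\big(2^k\|D_k\|^2+2\cdot2^{-k}\Lambda_k\big)\le4J . \tag*{\qedhere}
\end{align*}
\end{proof}

\section{The lower bound for Bernoulli processes}

We now build a random code whose cost matches Theorem~\ref{thm:upper}.

\subsection{One stage of the code}

Both parties maintain a \textit{state} $\sS=(x,z,s)$ of three vectors in $\Reals^n$. The vector $x$ is the current output. The pair $(z_i,s_i)$ records that $t_i$ is known to lie within distance about $1/s_i$ of $z_i$. The initial state $\sS_0$ has $x=z=0$ and $s=(1,\dots,1)$. Let $\psi:\Reals^n\to[-6,6]^n$ clip each coordinate to $[-6,6]$. \textit{Stage $k$ with target $t\in K$} uses a fresh seed and turns $\sS$ into $\sS'=(x',z',s')$ as follows.
\begin{enumerate}
\item The encoder applies Lemma~\ref{lem:filter} to $A\deq\{i:|t_i-x_i|>2^{-k}\}$. Let $I$ be the complement of the resulting set $F$.
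\item Set $(z_i',s_i')\deq(x_i,2^k)$ for $i\in I$, and $(z_i',s_i')\deq(z_i,s_i)$ for $i\in F$.
\item The encoder applies Lemma~\ref{lem:channel} to $u'\deq s'(t-z')$, with randomness independent of step 1. Let $v$ be the result.
\item By Lemma~\ref{lem:FW}, compute $w\in K$ with $\|w-P_{s'}(z'+\psi(v)/s')\|_{s'}^2\le2^{-k}$.
\item For $i\in I$, let $x_i'$ be the point of $[x_i-2^{-k},x_i+2^{-k}]$ nearest to $w_i$. For $i\in F$, let $x_i'\deq x_i$.
\end{enumerate}
The message $\sm_k$ is the concatenation of the strings sent in steps 1 and 3. The decoder can compute $\sS'$ from $\sS$, the message, and the seed, and step 5 enforces \eqref{eq:steps}.

Call the pair $(\sS,t)$ \textit{valid for stage $k$} if $t\in K$, $1\le s_i\le2^{k-1}$ for all $i$, and $u\deq s(t-z)$ satisfies $\|u\|_\infty\le2$. Since $|u_i'|\le1$ on $I$ and $u_i'=u_i$ on $F$, the pair $(\sS',t)$ is then valid for stage $k+1$. In particular $M\le64n+32k$ in step 3, so a seed consists of $O(n^2)$ numbers. The allowed messages are all strings of the above format with $H\le4n+1$ and $M\le64n+32k$.

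Clipping in step 4 makes the noise bounded, so that its effect is measured by $b(T)$ and not by the Gaussian width of $T$. It does little harm as long as $u$ is bounded, and $u$ stays bounded because the bad coordinates keep their old scale. The filter also holds back good coordinates, but each with probability at most $1/4$, while the price of a squared error only doubles from one stage to the next.

\subsection{The potential}

Let $g$ be a standard Gaussian vector, and put $\nu(u)\deq\psi(g+u)-u$. Its $i$th coordinate is a $1$-Lipschitz function of $u_i$, and is constant on $[-2,2]$ unless $|g_i|>4$. As $\Pr[|g_i|>4]\le\delta\deq10^{-4}$, we get
\begin{align}\label{eq:clip}
\E\|\nu(u)-\nu(u')\|^2\le\delta\|u-u'\|^2,\qquad u,u'\in[-2,2]^n .
\end{align}
For a state $\sS$ and $t\in K$, with $u=s(t-z)$, define
\begin{align}\label{eq:Phi}
\Phi(\sS,t)\deq\E\Big[\max_{w\in K}\Big\{\ip{\nu(u)}{w-t}-\tfrac12\|w-t\|_s^2-6\bar f(w)+6\bar f(t)\Big\}\Big].
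\end{align}
Taking $w=t$ shows that $\Phi\ge0$. Completing the square shows that the maximizer is
\begin{align}\label{eq:maximizer}
P_s\big(t+\nu(u)/s\big)=P_s\big(z+\psi(g+u)/s\big).
\end{align}
To account for the errors that remain to be paid for, we use the continuous functions
\begin{align*}
\lambda_k(e)\deq\min\{3\cdot2^ke^2,\ |e|+2^{1-k}\}.
\end{align*}
The first expression is the smaller for $|e|\le2^{-k}$, and the second for $|e|\ge2^{-k}$. The potential after $k$ stages is
\begin{align*}
V_k(\sS,t)\deq208\,\Phi(\sS,t)+2\sum_{i=1}^n\lambda_{k+1}(t_i-x_i)+2^{-k}\|u\|^2 .
\end{align*}

\begin{lemma}\label{lem:ends}
Let $\beta\deq\E[\max_{t\in T}\{\ip\eps t-f(t)\}]$. For every state $\sS=(x,z,s)$ and every $t\in K$ with $\|t\|_\infty\le2$,
\begin{align*}
V_0(\sS_0,t)\lesssim\beta+\bar f(t)+\|t\|^2,\qquad \|t-x\|_1\le V_r(\sS,t)+1 .
\end{align*}
\end{lemma}
\begin{proof}
In the initial state $u=t$, and $\nu(0)=\psi(g)$. Hence
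\begin{align*}
\ip{\nu(t)}{w-t}-\tfrac12\|w-t\|^2\le\ip{\psi(g)}{w-t}+\tfrac12\|\nu(t)-\nu(0)\|^2 .
\end{align*}
The coordinates of $\psi(g)/6$ are independent, centered, and in $[-1,1]$. Rounding them independently to $\pm1$ without bias gives a copy of $\eps$ with $\E[\eps|g]=\psi(g)/6$. By Jensen's inequality and \eqref{eq:clip}, $\Phi(\sS_0,t)\le6\beta+6\bar f(t)+\delta\|t\|^2/2$. The other two terms of $V_0$ are at most $13\|t\|^2$ in total, and $\beta+\bar f(t)\ge0$. This proves the first claim. The second follows from $|e|\le\lambda_{r+1}(e)+2^{-r}$ and $n2^{-r}\le1$.
\end{proof}

The next lemma is the main estimate: the decrease of the potential pays for each stage.

\begin{lemma}\label{lem:step}
If $(\sS,t)$ is valid for stage $k$, then that stage satisfies
\begin{align*}
\E\Big[V_k(\sS',t)+\frac{J_k}{100}\Big]\le V_{k-1}(\sS,t)+Lk2^{-k}.
\end{align*}
\end{lemma}
\begin{proof}
Write $\Phi\deq\Phi(\sS,t)$ and $\Phi'\deq\Phi(\sS',t)$, and put
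\begin{align*}
e\deq t-x,\qquad q\deq\sum_i\min\{2^ke_i^2,2^{-k}\},\qquad U\deq2^{-k}\|u\|^2,\qquad Y\deq2^k\|(x'-t)_I\|^2 .
\end{align*}
The numbers $q$ and $U$ are not random. The set $I$ is disjoint from $A$, we have $u'_I=2^ke_I$, and $u'=u$ outside $I$. Therefore
\begin{align}\label{eq:uq}
2^{-k}|A|+2^k\|e_I\|^2\le q,\qquad2^{-k}\|u'\|^2\le U+q,\qquad2^{-k}\|u'-u\|^2\le2(U+q).
\end{align}

\textit{The new error on $I$.} Condition on step 1, which fixes $I$, $z'$, $s'$, $u'$, and $\Phi'$. Let $g$ be the Gaussian vector that Lemma~\ref{lem:channel} supplies in step 3, and use this same $g$ in the definitions of $\Phi$ and $\Phi'$. Let $w^*$ be the maximizer in $\Phi'$, and let $D\deq\|(w^*-t)_I\|$. Substituting $w^*$ into the maximum that defines $\Phi$ gives
\begin{align*}
\Phi-\Phi'\ge\E\Big[\ip{\nu(u)-\nu(u')}{w^*-t}+\frac12\sum_i(s_i'-s_i)(w_i^*-t_i)^2\Big].
\end{align*}
Both $\nu(u)-\nu(u')$ and $s'-s$ vanish outside $I$, and $s_i'-s_i\ge2^{k-1}$ on $I$. Hence
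\begin{align*}
\Phi-\Phi'&\ge\E\big[2^{k-2}D^2-\|\nu(u)-\nu(u')\|\,D\big]\\
&\ge2^{k-3}\E[D^2]-2^{1-k}\E\|\nu(u)-\nu(u')\|^2 .
\end{align*}
By \eqref{eq:clip} and \eqref{eq:uq}, it follows that $2^k\E[D^2]\le8(\Phi-\Phi')+32\delta(U+q)$.

Next we compare $w^*$ with the point $w$ of step 4. By \eqref{eq:maximizer}, the Lipschitz properties of $P_{s'}$ and $\psi$, and $s_i'\ge1$,
\begin{align*}
2^{k/2}\|(w-w^*)_I\|\le\|w-w^*\|_{s'}\le2^{-k/2}+\|v-u'-g\| .
\end{align*}
For $i\in I$ the interval in step 5 contains $t_i$, so $|x_i'-t_i|\le|w_i-t_i|$. Thus $Y\le2\cdot2^kD^2+2\|w-w^*\|_{s'}^2$. Applying Lemma~\ref{lem:channel} and averaging over step 1, we obtain
\begin{align}\label{eq:Y}
\E[Y]\le16(\Phi-\E[\Phi'])+64\delta(U+q)+L2^{-k}.
\end{align}

\textit{The coordinates held back.} If $i\in A$, then $i\in F$ and $\lambda_{k+1}(e_i)=\lambda_k(e_i)-2^{-k}$. If $i\notin A$, then by Lemma~\ref{lem:filter}
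\begin{align*}
\Pr[i\in F]\,\lambda_{k+1}(e_i)\le\tfrac14\cdot6\cdot2^ke_i^2\le\lambda_k(e_i)-2^ke_i^2 .
\end{align*}
On $F$ the error is unchanged, and the coordinates in $I$ contribute at most $6Y$ to the sum below. Therefore
\begin{align}\label{eq:lambda}
\E\Big[\sum_i\lambda_{k+1}(t_i-x_i')\Big]\le\sum_i\lambda_k(e_i)-q+6\,\E[Y].
\end{align}

\textit{The balance.} The last term of $V_{k-1}(\sS,t)$ equals $2U$, and that of $V_k(\sS',t)$ is at most $U+q$. Together with \eqref{eq:lambda}, this gives
\begin{align*}
\E[V_k(\sS',t)]-V_{k-1}(\sS,t)\le-208(\Phi-\E[\Phi'])+12\,\E[Y]-q-U .
\end{align*}
Adding $13$ times \eqref{eq:Y}, and noting that $832\delta<0.1$, we get
\begin{align}\label{eq:balance}
\E[V_k(\sS',t)]+0.9\,(\E[Y]+q+U)\le V_{k-1}(\sS,t)+L2^{-k}.
\end{align}
Finally, $2^k\|x'-x\|^2\le2Y+2q$ and $\ell_k\le8|A|+48\|u'\|^2+101k$. By \eqref{eq:uq}, $J_k\le58(Y+q+U)+101k2^{-k}$, and the lemma follows from \eqref{eq:balance}.
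\end{proof}

\subsection{The random code}

\begin{theorem}\label{thm:random}
Let $T\subseteq2B_2$ be compact, let $f:T\to\Reals$ be continuous, and let $\cC$ be the random code that encodes $t$ by running stages $1,\dots,r$ with target $t$. Then
\begin{align*}
\E[\sigma_\cC(t)]\lesssim1+f(t)+\E\Big[\max_{t'\in T}\{\ip\eps{t'}-f(t')\}\Big],\qquad\forall\,t\in T .
\end{align*}
In particular, $\E[\sigma_\cC(t)]\lesssim1+b(T)$ when $f=0$. The encoder and the decoder use $O(n^2)$ oracle calls and $O(n^3)$ other operations.
\end{theorem}
\begin{proof}
The pair $(\sS_0,t)$ is valid for stage 1, and validity is preserved. Sum Lemma~\ref{lem:step} over $k$, and apply Lemma~\ref{lem:ends} and $\bar f\le f$. Step 4 of stage $k$ takes $O(4^k)$ oracle calls and $O(n4^k)$ operations, the other steps take $O(n^2)$ operations, and $2^r\le2n$.
\end{proof}

Call a penalty $f$ on a finite set $T$ \textit{sufficient} if $\E[\max_t\{\ip\eps t-f(t)\}]\le0$. Theorems~\ref{thm:upper} and~\ref{thm:random} identify these penalties up to constants.

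\begin{corollary}\label{cor:MDL}
Let $T\subset B_2$ be finite. For every random code $\cC$ with finite expected costs, the penalty $2\,\E[\sigma_\cC(\cdot)]$ is sufficient. Conversely, for every sufficient $f$ there is a random code, running in polynomial time with an oracle for $(T,f)$, such that $\E[\sigma_\cC(t)]\lesssim1+f(t)$ for all $t\in T$.
\end{corollary}

To read this in terms of learning, fix $n$ pairs of examples and a loss with values in $[0,1]$. For a hypothesis $h$, let $\sqrt n\,t_i(h)$ be the difference of its losses on the $i$th pair. If $\eps_i$ decides which member of the pair is used for training and which for testing, then the test error of $h$ minus its training error is $\ip\eps{t(h)}/\sqrt n$. The oracle is penalized empirical risk minimization with signed weights. Corollary~\ref{cor:MDL} says that any penalty that controls this gap uniformly, however it was derived, is matched at every hypothesis by a compression bound, up to a constant factor and an additive $O(n^{-1/2})$. As with the exchangeable priors of \cite{AudibertBousquet}, the penalty and the code may depend on the pairs but not on the split. Apart from its algorithmic content, the corollary is related by Kantorovich duality to the Bernoulli theorem for a prescribed law of the index \cite{LiuZadik}.

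\section{A single code for all points}

Theorem~\ref{thm:random} does not yet give nets for $T$, because a seed that is good for one point may be bad for another. The standard remedy \cite{Newman} is to fix a pool of seeds and transmit the index of a good one. This requires a pool of size polynomial in $n$, and sending the index in the first message would add $\log n$ to the cost. We instead use a separate pool for each stage, whose size does not depend on $n$. Such a pool cannot be expected to serve all targets. The encoder therefore first runs the random code privately, and uses the outcome to replace $t$ by targets that carry little information about $t$ in the early stages.

\subsection{The main theorem}

From now on $f=0$.

\begin{theorem}\label{thm:main}
There are an absolute constant $L$ and deterministic polynomial-time oracle algorithms for encoding and decoding, both reading a table of ${\rm poly}(n)$ independent uniform and normal variables, with the following property. For every compact $T\subseteq B_2$ with $b(T)\le1$ and every oracle for $T$, with probability at least $9/10$ over the table, the algorithms form a progressive code $\cC$ with
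\begin{align*}
\sigma_\cC(t)\le L,\qquad\forall\,t\in T .
\end{align*}
\end{theorem}
\begin{proof}
Let $K_1\deq K+B_1$, so that $K_1\subseteq2B_2$ and $b(K_1)\le2$. By Theorem~\ref{thm:random}, the random code on $K_1$ has expected cost at most $L_0/2$ at every point, for an absolute constant $L_0$. Let $K_2\deq K_1+L_0B_1$. The radius of $K_2$ and $b(K_2)$ are bounded by absolute constants. An oracle for $T$ gives oracles for $K_1$ and $K_2$.

\textit{Step 1: a private rehearsal.} Given $t\in K_1$, run the random code on $K_1$ with a private seed, and let $y^0,\dots,y^r$ be its outputs. Call this rehearsal \textit{successful} if its cost is at most $L_0$, which has probability at least $1/2$. In that case $y\deq y^r$ satisfies $\|t-y\|_1\le L_0$, so $y\in K_2$. Also $\|y\|_\infty\le1$ by \eqref{eq:steps}.

Fix an integer $j_0\ge0$ with $2^{j_0}\ge16L_0$, and let $j(k)\deq\min\{r,6k+j_0\}$. For $1\le k\le r$, let $t^k\in K_2$ be the Euclidean projection of $y^{j(k)}$ on $K_2$, computed by Lemma~\ref{lem:FW} to within distance $8^{-k}/4$. Put $t^0\deq y$. After a successful rehearsal, \eqref{eq:basic} gives $\|y^{j(k)}-y\|\le8^{-k}/4$, and hence
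\begin{align}\label{eq:targets}
\|t^k-y\|\le8^{-k}/2,\qquad0\le k\le r .
\end{align}

The target $t^k$ is a function of the private seed and the first $j(k)$ messages. For a Borel set $E\subseteq K_2$, let $Q_k(E)$ be the expected number, over the private seed, of allowed sequences of $j(k)$ messages that have total length at most $L_02^{j(k)}$ and for which this function takes a value in $E$. The measure $Q_k$ does not depend on $t$. By \eqref{eq:Kraft} and \eqref{eq:basic},
\begin{align}\label{eq:Q}
Q_k(K_2)\le\exp(L\,64^k),\qquad\Pr[\text{success},\ t^k\in E]\le Q_k(E)\quad\text{for all }t\in K_1 .
\end{align}

\textit{Step 2: bounds that do not depend on $n$.} In the rest of the proof, stages and potentials are those of the set $K_2$. Consider any state reached from $\sS_0$ in $k$ stages, with arbitrary seeds and messages, and let $w^1,\dots,w^k\in K_2$ be the points computed in step 4. By steps 2 and 5, $|x_i|$ and $|z_i|$ are at most $\max_j|w_i^j|$. So, for every $\tau\in K_2$,
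\begin{align}\label{eq:crude}
\|\tau-x\|^2+\|\tau-z\|^2\le L(k+1),\qquad\|s(\tau-z)\|^2\le L(k+1)4^k .
\end{align}
Since $|A|\le4^k\|\tau-x\|^2$, it follows that stage $k$ with any valid target in $K_2$ satisfies
\begin{align}\label{eq:lengths}
\ell_k\le L_18^k,\qquad J_k\le L4^k
\end{align}
for an absolute constant $L_1$. We claim also that, for every such state $\sS$,
\begin{align}\label{eq:Lip}
0\le V_k(\sS,\tau)\le L4^k,\qquad|V_k(\sS,\tau)-V_k(\sS,\tau')|\le L4^k\|\tau-\tau'\|,\qquad\tau,\tau'\in K_2 .
\end{align}
For the last two terms of $V_k$ this follows from \eqref{eq:crude}, because $\lambda_{k+1}(0)=0$ and $|\lambda_{k+1}'(e)|\le12\cdot2^k|e|$ almost everywhere. For the first term, $\E[\psi(g)]=0$ lets us write
\begin{align*}
\Phi(\sS,\tau)=\E\Big[\max_{w\in K_2}\Big\{\ip{\psi(g)}w+\ip{\nu(u)-\nu(0)}{w-\tau}-\tfrac12\|w-\tau\|_s^2\Big\}\Big],\qquad u=s(\tau-z).
\end{align*}
The first summand does not depend on $\tau$, and its expected maximum is at most $6b(K_2)$, as in Lemma~\ref{lem:ends}. Since $\nu$ is $1$-Lipschitz and $\|s\|_\infty\le2^k$, the other two summands are bounded by $L4^k$ and are $L4^k$-Lipschitz in $\tau$, uniformly in $g$ and $w$. This proves \eqref{eq:Lip}.

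\textit{Step 3: the decoder.} For each $k\le r$, the table contains a pool of $N_k\deq2^{12k+j_1}$ independent seeds for stage $k$, where $j_1$ is an absolute constant chosen below. The $k$th message consists of the index of a seed, in $12k+j_1$ bits, followed by a message of stage $k$, which the decoder processes with that seed. The indices add at most $\sum_k2^{-k}(12k+j_1)\le24+j_1$ to the cost. We continue to write $\ell_k$ and $J_k$ for the length and cost without the index.

Let $\cS_{k-1}$ be the set of states that this decoder reaches after $k-1$ messages with $\ell_j\le L_18^j$. It is determined by the first $k-1$ pools, and $|\cS_{k-1}|\le\exp(L8^k+kj_1)$. For a pair $(\sS,\tau)$ that is valid for stage $k$, with $\sS\in\cS_{k-1}$, consider the function of the seed
\begin{align*}
X\deq V_k(\sS',\tau)+J_k/100 .
\end{align*}
Let $\cB_k$ be the set of $\tau\in K_2$ such that, for some such $\sS$, the average of $X$ over the $k$th pool exceeds $\E[X]+2^{-k}$. By \eqref{eq:lengths} and \eqref{eq:Lip}, $0\le X\le L4^k$. Conditioning on the earlier pools and using Hoeffding's inequality, we get, for each fixed $\tau$,
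\begin{align*}
\Pr[\tau\in\cB_k]\le\exp\Big(L8^k+kj_1-\frac{N_k}{L\,64^k}\Big).
\end{align*}
Here $N_k/64^k=2^{j_1}64^k$, and $L$ does not depend on $j_1$. By Fubini's theorem and \eqref{eq:Q}, a large enough $j_1$ gives $\E[Q_k(\cB_k)]\le2^{-k}/80$ for all $k$. Thus, with probability at least $19/20$, the pools satisfy
\begin{align}\label{eq:goodpools}
\sum_kQ_k(\cB_k)\le1/4 .
\end{align}
Fix pools with this property.

\textit{Step 4: a randomized encoder.} A \textit{trial} on $t\in K_1$ begins with a rehearsal, and is abandoned if the rehearsal fails. Otherwise, for $k=1,\dots,r$, it runs stage $k$ with target $t^k$ and a uniformly chosen seed from the $k$th pool. Let $\sS_1,\dots,\sS_r$ be the resulting states.

Each pair $(\sS_{k-1},t^k)$ is valid for stage $k$. Indeed, if $(z_i,s_i)$ was last reset at stage $j<k$, then by \eqref{eq:targets}
\begin{align*}
s_i|t_i^k-z_i|\le1+2^j\|t^k-t^j\|\le2 .
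\end{align*}
If it was never reset, then $s_i|t_i^k-z_i|=|t_i^k|\le\|y\|_\infty+1\le2$. By \eqref{eq:lengths}, $\sS_{k-1}\in\cS_{k-1}$.

By \eqref{eq:Q} and \eqref{eq:goodpools}, with probability at least $1/4$ the rehearsal succeeds and $t^k\notin\cB_k$ for all $k$. Condition on such a rehearsal. Lemma~\ref{lem:step} and the definition of $\cB_k$, followed by \eqref{eq:Lip} and \eqref{eq:targets}, give
\begin{align*}
\E\Big[V_k(\sS_k,t^k)+\frac{J_k}{100}\Big]&\le\E[V_{k-1}(\sS_{k-1},t^k)]+Lk2^{-k}\\
&\le\E[V_{k-1}(\sS_{k-1},t^{k-1})]+Lk2^{-k}.
\end{align*}
Sum over $k$, and use \eqref{eq:Lip} once more to replace $t^r$ by $y$. By Lemma~\ref{lem:ends}, $V_0(\sS_0,y)\lesssim b(K_2)+\|y\|^2\lesssim1$ and $\|y-x^r\|_1\le V_r(\sS_r,y)+1$. We conclude that
\begin{align*}
\E\Big[\sum_kJ_k+\|y-x^r\|_1\Big]\lesssim1 .
\end{align*}
Add $\|t-y\|_1\le L_0$ and the cost of the indices, and apply Markov's inequality. For every $t\in K_1$, a trial then produces messages of total cost at most $L$ with probability at least $1/8$.

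\textit{Step 5: a deterministic encoder.} Given $t\in T$, round each coordinate toward zero to a multiple of $1/n$. The result $\bar t$ satisfies $\|t-\bar t\|_1\le1$, so $\bar t\in K_1$, and there are at most $(2n+1)^n$ possible results. Let the table also contain independent random inputs for $\lceil8\ln(20(2n+1)^n)\rceil$ trials. By the union bound, with probability at least $19/20$, every $\bar t$ has a trial of cost at most $L$ among them. The encoder runs all these trials on $\bar t$ and outputs the cheapest sequence of messages, or a fixed allowed sequence if all trials are abandoned. It does not have to say which trial it used, since the decoder needs only the pools. Thus $\sigma_\cC(t)\le L+1$ for all $t\in T$.

Since $2^r\le2n$, the pools have polynomial size, and the rehearsals, the targets, and the stages take polynomial time. Neither algorithm evaluates the potential.
\end{proof}

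\subsection{Some consequences}

\begin{corollary}[The Bernoulli theorem in polynomial time]\label{cor:BL}
Let $T\subset\Reals^n$ be a compact set given by an oracle. A randomized polynomial-time preprocessing step, which succeeds with probability at least $4/5$, defines maps $y,\pi_0,\pi_1,\ldots:T\to\Reals^n$ such that $|\pi_0(T)|=1$, $|\pi_j(T)|\le2^{2^j}$, and
\begin{align*}
\|t-y(t)\|_1+\sum_{j\ge0}\Big(2^{j/2}\|y(t)-\pi_j(t)\|+2^j\|y(t)-\pi_j(t)\|_\infty\Big)\lesssim b(T),\qquad\forall\,t\in T .
\end{align*}
All these maps can be evaluated deterministically in time polynomial in $n$. In particular, $T_1\deq\{t-y(t):t\in T\}$ and $T_2\deq y(T)$ satisfy \eqref{eq:BL}, and $\gamma_1(T_2,\ell_\infty)\lesssim b(T)$.
\end{corollary}
\begin{proof}
Translate $T$ by one answer of the oracle, so that $0\in T$. By Khintchine's inequality, $b(T)\ge\frac12\E|\ip\eps t|\ge\|t\|/3$ for all $t\in T$. By the Efron--Stein inequality, the variance of $\sup_t\ip\eps t$ is at most $2\sup_t\|t\|^2\le18\,b(T)^2$. So a constant number of oracle calls gives, with probability at least $9/10$, a number between $3b(T)$ and $9b(T)$. If this number is zero, $T$ is a single point. Otherwise, divide $T$ by it, apply Theorem~\ref{thm:main} and Corollary~\ref{cor:nets} with $y(t)\deq x^r(t)$, and undo the scaling and the translation.
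\end{proof}

The constants, and the exponent in Theorem~\ref{thm:main}, are large, and we have not tried to reduce them. The table is drawn without knowledge of $T$, but which tables are good depends on $T$. The last result shows that this is unavoidable: no deterministic decoder serves all sets, even with far more than polynomially many oracle calls.

\begin{proposition}\label{prop:det}
Let $m\deq\lfloor\sqrt n\rfloor$. Consider a deterministic decoder that accesses $T$ only through an oracle, and that parses and decodes any string of length at most $m$ with at most $2^m$ calls. Then there are a finite set $T\subset B_2$ with $b(T)\le1$, an oracle for it, and a point $t\in T$, such that $\sigma_\cC(t)\gtrsim n^{1/4}$ for every choice of encoder.
\end{proposition}
\begin{proof}
Let $\rho\deq3\sqrt{m/n}$. Run the decoder on all strings of length at most $m$, answering a query $a\ne0$ by $\rho a/(10\|a\|)$ and the query $0$ by $0$. There are at most $4^{m+1}$ queries and outputs in all. If $\theta$ is uniform on $\{\pm n^{-1/2}\}^n$ and $a\neq0$, then $\Pr[\ip\theta a\ge\rho\|a\|]\le e^{-9m/2}$. Since $4^{m+1}e^{-9m/2}<1$, some $\theta$ has $\ip\theta a<\rho\|a\|$ for all nonzero queries and outputs $a$.

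Let $T$ consist of $0$, the answers given, and $t\deq\theta/10$. Every answer given is a maximizer over $T$ for its query, so the answers extend to an oracle for $T$. The usual bound for a finite maximum gives
\begin{align*}
b(T)\le\tfrac1{10}\big(1+\rho\sqrt{2\ln4^{m+1}}\big)\le1 .
\end{align*}
Suppose that $t$ is encoded at cost $\sigma\le m$, and let $k\le r$ be the largest integer with $2^k\sigma\le m$. By \eqref{eq:basic}, $x^k$ is one of the outputs considered above, $\|x^k\|\le\sqrt\sigma$, and $\|x^r-x^k\|\le\sigma\sqrt{2/m}$. Hence
\begin{align*}
\frac1{10}=\ip\theta{x^k}+\ip\theta{x^r-x^k}+\ip\theta{t-x^r}\le\rho\sqrt\sigma+\sigma\sqrt{\frac2m}+\frac\sigma{\sqrt n},
\end{align*}
which forces $\sigma\gtrsim n^{1/4}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Fernique}
X.~Fernique, ``R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes,'' in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour IV--1974}. Springer, 1975, pp.~1--96.

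\bibitem{Talagrand87}
M.~Talagrand, ``Regularity of Gaussian processes,'' \emph{Acta Mathematica}, vol.~159, pp.~99--149, 1987.

\bibitem{BL}
W.~Bednorz and R.~Lata{\l}a, ``On the boundedness of Bernoulli processes,'' \emph{Annals of Mathematics}, vol.~180, pp.~1167--1203, 2014.

\bibitem{Talagrand21}
M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}, 2nd~ed. Springer, 2021.

\bibitem{BMM}
W.~Bednorz, R.~Martynek, and R.~Meller, ``A short proof of the Bernoulli decomposition theorem,'' arXiv:2609.21476, 2026.

\bibitem{LiuZadik}
J.~Liu and I.~Zadik, ``A Bayesian proof of the Bernoulli theorem,'' arXiv:2608.11031, 2026.

\bibitem{OpenAI}
OpenAI, ``Short proof of the Bernoulli conjecture,'' \url{https://yangpliu.github.io/repo/bernoulli/paper.pdf}, 2026.

\bibitem{Liu}
J.~Liu, ``Simple and sharp generalization bounds via lifting,'' arXiv:2508.18682, 2025.

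\bibitem{vanHandel}
R.~van Handel, ``On the subgaussian comparison theorem,'' arXiv:2512.18588, 2025.

\bibitem{BDOS}
S.~Borst, D.~Dadush, N.~Olver, and M.~Sinha, ``Majorizing measures for the optimizer,'' arXiv:2012.13306, 2020.

\bibitem{Maurer}
A.~Maurer, ``Majorizing codes and measures,'' preprint, 2010.

\bibitem{ChuRaginsky}
Y.~Chu and M.~Raginsky, ``Majorizing measures, codes, and information,'' in \emph{Proc. IEEE International Symposium on Information Theory}, 2023.

\bibitem{PVY}
Y.~Plan, R.~Vershynin, and E.~Yudovina, ``High-dimensional estimation with geometric constraints,'' \emph{Information and Inference}, vol.~6, no.~1, pp.~1--40, 2017.

\bibitem{BFNPW}
R.~Baraniuk, S.~Foucart, D.~Needell, Y.~Plan, and M.~Wootters, ``Exponential decay of reconstruction error from binary measurements of sparse signals,'' \emph{IEEE Trans. Inform. Theory}, vol.~63, no.~6, pp.~3368--3385, 2017.

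\bibitem{PZ}
R.~Pathak and N.~Zhivotovskiy, ``Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes,'' arXiv:2603.02714, 2026.

\bibitem{Zadik}
I.~Zadik, ``A Bayesian proof and interpretation of Talagrand's majorizing measure theorem,'' arXiv:2605.30321, 2026.

\bibitem{Talagrand94}
M.~Talagrand, ``Constructions of majorizing measures, Bernoulli processes and cotype,'' \emph{Geometric and Functional Analysis}, vol.~4, no.~6, pp.~660--717, 1994.

\bibitem{Bloom}
B.~H. Bloom, ``Space/time trade-offs in hash coding with allowable errors,'' \emph{Communications of the ACM}, vol.~13, no.~7, pp.~422--426, 1970.

\bibitem{HJMR}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, no.~1, pp.~438--449, 2010.

\bibitem{FW}
M.~Frank and P.~Wolfe, ``An algorithm for quadratic programming,'' \emph{Naval Research Logistics Quarterly}, vol.~3, pp.~95--110, 1956.

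\bibitem{Jaggi}
M.~Jaggi, ``Revisiting Frank--Wolfe: Projection-free sparse convex optimization,'' in \emph{Proc. International Conference on Machine Learning}, 2013, pp.~427--435.

\bibitem{AudibertBousquet}
J.-Y. Audibert and O.~Bousquet, ``Combining PAC-Bayesian and generic chaining bounds,'' \emph{Journal of Machine Learning Research}, vol.~8, pp.~863--889, 2007.

\bibitem{Newman}
I.~Newman, ``Private vs. common random bits in communication complexity,'' \emph{Information Processing Letters}, vol.~39, no.~2, pp.~67--71, 1991.

\end{thebibliography}

\end{document}
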